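# Stable Within Half a Bit: The Exact Optimum of Variational Latent Dynamics and a Sharp Threshold for Long-Horizon Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational latent Markov operators are trained on single time steps and then iterated deterministically. The known bound on their rollout error contains powers of the Lipschitz constant of the learned transition, a quantity the analysis does not control. We show that the value of the training objective itself decides stability.

For ergodic data from a smoothing evolution, including two-dimensional Navier–Stokes, we compute the optimal normalized loss of regular Gaussian models in the limit of small KL weight. It equals $\frac12\sum_i\log(1+e^{2\lambda_i})$, where the $\lambda_i$ are the Lyapunov exponents tangent to the data. Each spurious exponent $\lambda$ of a model costs at least a further $\frac12\log(1+e^{2\lambda})$. Every model within less than half a bit of the optimum therefore has, in this limit, only negative spurious exponents, and its forecast error grows no faster than the physical Lyapunov rate.

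On hyperbolic attractors, the deterministic rollouts of all such models reproduce the invariant measure for polynomially many steps, although individual trajectories are predictable for only logarithmically many. The threshold is sharp: above half a bit, some models leave the attractor in logarithmic time from every initial condition.

## 1 Introduction

A learned PDE solver is fitted to states on the attractor, but during deployment it receives its own slightly incorrect outputs. Its long-horizon behavior therefore depends on derivatives in directions that the data never explore. Two models can agree on every training pair while one is stable and the other diverges.

Liao, Guilleminot and Tarokh [1] proposed variational training as a remedy. Their Variational Autoencoding Markov Operator (VAMO) encodes each state as a Gaussian distribution. It penalizes the KL divergence between the encoded next state and a Gaussian latent transition. At inference the noise is switched off. The rollouts are markedly more stable than those of their baselines, and an ablation identifies the KL term as essential. Their error bound, however, contains $\Lambda_T^n$, where $\Lambda_T$ is an assumed Lipschitz constant of the learned transition. That training reduces this amplification is argued informally.

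A scalar computation suggests a mechanism. Suppose a latent coordinate is multiplied by $a$ at each step and has encoder variance $c$. The propagated input noise has variance $a^2c$, and the target carries independent noise of variance $c$. The best transition variance is $(1+a^2)c$, and the resulting KL cost is $\frac12\log(1+a^2)$. This cost does not vanish as $c\to0$. It exceeds half a bit, that is $\frac12\log2$, exactly when $|a|>1$.

We prove that this computation governs nonlinear dynamics on function spaces, with the encoder, decoder, transition and both covariances learned. The contributions are:

- *Exact optimum.* The best normalized loss is an explicit function of the Lyapunov spectrum of the data (Theorem 1).
- *Stability from the loss.* The excess loss bounds all spurious exponents. It also forces the encoder covariance to define an approximate Lyapunov metric (Theorem 2).
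- *Deterministic rollouts.* Below half a bit of excess, forecast errors grow at most at the physical rate (Theorem 3). On hyperbolic attractors, statistics stay correct far beyond the predictability horizon (Theorem 4). Above half a bit, stability can fail (Proposition 5).

No contraction property of the learned model is assumed.

### 1.1 Related Work

**Spurious exponents.** A reconstructed system inherits the exponents tangent to the data and acquires others, which may be positive [2, 3, 4]. Berry and Das [4] study the resulting *stability gap* between the learned and true top exponents. In [5] they note that no learning technique is known to make it small. Their framework learns a feedback map for a given embedding. We show that, when the whole latent model is learned, the variational objective closes the corresponding gap. Negative transverse exponents alone need not prevent eventual escape under perturbation [6], which is why Theorem 4 needs a separate argument.

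**Training for stability.** Input noise acts as a derivative penalty [7, 8]. Recent methods explicitly penalize non-normal amplification [9] or regress onto a transversally contracting field [10]. Park, Yang and Chandramoorthy [11] relate statistical accuracy to matching the true Jacobian. The objective studied here uses neither Jacobian data nor a prescribed contraction.

**Variational objectives and information.** Links between encoder covariances and Jacobians are known for static autoencoders [12]. Logarithmic rates similar to the scalar cost above appear in causal coding of linear Gaussian systems [13].

**Adapted metrics.** Bochi and Navas [14, 15] and Kawan [16] approximate Lyapunov spectra by one-step singular values in suitable metrics, for invertible finite-dimensional cocycles. Anikushin [17] treats uniform exponents using metrics on exterior products. Our lower bound uses the majorization principle from this literature. For the upper bound we need one metric that handles infinitely many exponents of a noninvertible cocycle. We construct it directly and realize it in the encoder with Nash's twist [18].

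### 1.2 Roadmap

Section 2 defines the data and models. Section 3 states the results, and Section 4 discusses their scope. All proofs are in Appendix A.

**Notation.** Derivatives are written $\mathrm df$. The singular values of an operator $B$ are $s_1(B)\ge s_2(B)\ge\cdots$, padded with zeros. Its trace and Hilbert–Schmidt norms are $\|B\|_1$ and $\|B\|_2$. We set
$$\varphi(t)=\tfrac12\log(1+e^{2t}),\qquad \Phi(B)=\tfrac12\log\det(I+B^*B)=\sum_i\varphi(\log s_i(B)),$$
with $\varphi(-\infty)=\varphi'(-\infty)=0$. Constants in $O(\cdot)$ and $\lesssim$ do not depend on the KL weight, the noise scale or the time step index.

## 2 Problem Setting and Preliminaries

### 2.1 PDE Evolution and Lyapunov Exponents

**Assumption 1 (Smoothing evolution).** The real separable Hilbert spaces $\mathcal V\subset\mathcal U$ have a dense trace-class inclusion. The flow map $S$ is $C^2$ from an open subset of $\mathcal U$ to $\mathcal V$. The data law $\mu$ is a non-atomic ergodic invariant probability measure. Its support $X$ is a compact subset of $\mathcal V$ in the domain of $S$, and $S$ is injective on $X$.

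This assumption is in force throughout. It allows $\mathcal U=\mathcal V=\mathbb R^d$. It also covers every non-atomic ergodic measure of the smoothly forced Navier–Stokes equations on $\mathbb T^2$. There one takes mean-zero vorticities, $\mathcal U=L^2$ and $\mathcal V=H^3$, and uses parabolic smoothing and backward uniqueness [19]. We write $U\sim\mu$.

A *cocycle* is a measurable family of operators $B(u)$, with uniformly bounded trace norm, from a Hilbert space attached to $u$ to one attached to $Su$. Put $B^{(n)}(u)=B(S^{n-1}u)\cdots B(u)$. Kingman's subadditive ergodic theorem, applied to exterior powers, gives almost surely constant limits
$$\lambda_i(B)=\lim_n\tfrac1n\log s_i(B^{(n)}(u))\in[-\infty,\infty).$$
Submultiplicativity on exterior powers and the arithmetic–geometric mean inequality give
$$\sum_{i\le k}\lambda_i(B)\le\mathbb E\sum_{i\le k}\log s_i(B),\qquad s_i(B^{(n)})^{1/n}\le\frac{\sup\|B\|_1}{i}.\tag{1}$$

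The set $X$ may be fractal. Its *tangent space* at $u$ is
$$V(u)=\bigcap_g\ker \mathrm dg(u)\subset\mathcal V,$$
where $g$ ranges over real functions that vanish on $X$ and have Lipschitz derivative on a neighborhood of $X$ in $\mathcal V$. For a smooth manifold this is the usual tangent space. Since $g\circ S$ is again such a function, $\mathrm dS(u)V(u)\subset V(Su)$. Define
$$\lambda_i=\lambda_i(\mathrm dS|_V),\qquad \mathcal K_\star=\frac12\sum_i\log\bigl(1+e^{2\lambda_i}\bigr).$$
The series converges by (1).

### 2.2 Gaussian Latent Markov Models

Let $\iota:\mathcal H\to\mathcal Z$ be a dense trace-class inclusion of separable Hilbert spaces. Then $\mathcal H$ is the Cameron–Martin space of the covariance $K=\iota\iota^*$ on the latent space $\mathcal Z$. We write $|\cdot|$ for the norms of $\mathcal V$ and $\mathcal H$.

A *model* consists of a noise scale $\sigma\in(0,1]$ and a tuple $\theta=(m,T,D,C,\Sigma)$. The maps
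$$m:\mathcal V\to\mathcal H,\qquad T:\mathcal Z\to\mathcal H,\qquad D:\mathcal Z\to\mathcal U$$
are the encoder mean, transition mean and decoder. The operators $C(u)$, for $u\in X$, and $\Sigma(z)$, for $z\in\mathcal Z$, are positive on $\mathcal H$. The encoder and transition kernels are
$$Q(\cdot\,|\,u)=\mathsf N\bigl(m(u),\sigma^2\iota C(u)\iota^*\bigr),\qquad P(\cdot\,|\,z)=\mathsf N\bigl(T(z),\sigma^2\iota\Sigma(z)\iota^*\bigr).$$

An *architecture* is a family of tuples on fixed latent spaces, indexed by a compact metric space $\Theta$, with the following properties.

- The maps $m,T,D$ and their derivatives are uniformly bounded, uniformly Lipschitz, and jointly norm-continuous in the parameter and the argument.
- The operators $C-I$ and $\Sigma-I$ are uniformly bounded and jointly continuous in trace norm, and $\Sigma$ is uniformly Lipschitz in that norm. Both $C$ and $\Sigma$ are bounded below by a fixed positive multiple of $I$.

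The scale $\sigma$ remains free. In finite dimensions, the class of all maps obeying given bounds of this kind, with a Lipschitz bound on $C$, is an architecture by Arzelà–Ascoli.

Draw $Z\sim Q(\cdot|U)$ and $Z^+\sim P(\cdot|Z)$. For a fixed $\lambda_{\rm rec}>0$, the population objective of [1] with squared-error decoding is
$$\mathcal L_\beta=\mathbb E\|D(Z^+)-SU\|_{\mathcal U}^2+\lambda_{\rm rec}\,\mathbb E\|D(Z)-U\|_{\mathcal U}^2+\beta\,\mathcal L_{\rm KL},$$
$$\mathcal L_{\rm KL}=\mathbb E\,D_{\rm KL}\bigl(Q(\cdot|SU)\,\|\,P(\cdot|Z)\bigr).$$
We study $\beta\downarrow0$; the experiments in [1] use $10^{-4}\le\beta\le10^{-2}$. The deployed predictor is the deterministic mean rollout
$$z_0=m(U),\qquad z_{n+1}=T(z_n),\qquad \widehat U_n=D(z_n).$$

## 3 Stability of Variational Latent Dynamics

### 3.1 The Optimal Value of the Objective

**Theorem 1 (Exact optimum).** *For every architecture the limit*
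$$\operatorname{val}(\Theta)=\lim_{\beta\downarrow0}\ \beta^{-1}\inf_{\theta\in\Theta,\ \sigma}\mathcal L_\beta$$
*exists in $[0,\infty]$, and*
$$\inf_\Theta\operatorname{val}(\Theta)=\mathcal K_\star=\frac12\sum_i\log\bigl(1+e^{2\lambda_i}\bigr).$$
*The infimum is unchanged if we require $\Sigma\equiv I$ and $\mathcal Z=\mathcal U\times\mathbb R^p$ with $p$ finite.*

The transition covariances of [1], which are scalar multiples of a fixed $K$, therefore suffice.

**Remark (A smoothed entropy formula).** Since $\varphi(t)=\max(t,0)+\frac12\log(1+e^{-2|t|})$, the optimum is a smoothed version of the sum of positive exponents in Pesin's entropy formula. Each neutral direction contributes half a bit. In particular, the KL term of an accurate regular model does not tend to zero, even for a limit cycle.

### 3.2 Spurious Exponents and the Learned Geometry

For $\Delta>0$, call a model *$\Delta$-optimal* at weight $\beta$ if
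$$\mathcal L_\beta\le\beta(\mathcal K_\star+\Delta).$$
By Theorem 1, for each $\Delta>0$ some architecture contains such models for all small $\beta$. In any larger architecture, all models within $o(\beta)$ of the minimal loss are then $\Delta$-optimal for small $\beta$. In Theorems 2–4 the architecture is arbitrary and fixed.

Call $\theta$ *exact* if $D\circ m=\mathrm{id}$ and $T\circ m=m\circ S$ on $X$. Put
$$J(u)=\mathrm dm(u),\qquad A(u)=\mathrm dT(m(u))\,\iota,\qquad \widetilde A(u)=C(Su)^{-1/2}A(u)\,C(u)^{1/2}.$$
Thus $\widetilde A$ is the latent Jacobian measured in units of the encoder noise.

For exact $\theta$, the cocycle $A$ preserves $W(u)=\overline{J(u)V(u)}$. The exponents $\lambda_1^\perp\ge\lambda_2^\perp\ge\cdots$ of the induced cocycle on $\mathcal H/W$ are the *spurious exponents*. They describe perturbations that point away from the encoded data.

**Theorem 2 (The excess loss bounds instability).** *Let $\theta$ be a limit point of $\Delta$-optimal models as $\beta\downarrow0$. Then $\theta$ is exact, and the following hold.*

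*(a) The exponents of $A|_W$ are the $\lambda_i$, and*
$$\frac12\sum_j\log\bigl(1+e^{2\lambda_j^\perp}\bigr)\le\Delta.$$
*Hence $\lambda_1^\perp\le\frac12\log(e^{2\Delta}-1)$, which is negative when $\Delta<\frac12\log2$.*

*(b) The one-step singular values of $\widetilde A$ satisfy*
$$\mathbb E\sum_i\left(\frac{s_i(\widetilde A)^2}{1+s_i(\widetilde A)^2}-\frac{e^{2\lambda_i}}{1+e^{2\lambda_i}}\right)^2\le\Delta.$$

**Remark (What the variance head learns).** By (b), $s_i(\widetilde A)\to e^{\lambda_i}$ in probability as $\Delta\to0$. In the metric $C^{-1}$, a single step already displays the asymptotic growth rates. The one-step objective thus recovers the tangent Lyapunov spectrum and, in that metric, suppresses one-step non-normal amplification.

### 3.3 Error Propagation in Mean Rollouts

The first rollout bound needs only Assumption 1.

**Theorem 3 (Forecasts at the physical rate).** *Let $0<\gamma<\frac12$ and*
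$$\chi>\max\bigl\{0,\ \lambda_1,\ \tfrac12\log(e^{2\Delta}-1)\bigr\}.$$
*As $\beta\downarrow0$, uniformly over $\Delta$-optimal models,*
$$\mathbb P\Bigl(\|\widehat U_n-S^nU\|_{\mathcal U}\le\beta^{1/2-\gamma}e^{\chi n}\ \text{ for all }n\ge0\Bigr)\longrightarrow1.$$

For $\Delta\le\frac12\log2$, any $\chi>\max(0,\lambda_1)$ is allowed. The growth rate then depends on the PDE alone.

For chaotic data this bound is informative for order $\log(1/\beta)$ steps. Later, the rollout separates from the reference trajectory, and a priori it could drift toward states where the model is unstable. To exclude this we use the standard structure of a physical measure.

**Assumption 2 (Smooth leaves).** The set $X$ is a $k$-dimensional lamination with $k\ge1$. That is, it is covered by finitely many open product boxes whose plaques join into leaves. The plaques are uniformly $C^2$ embedded disks in $\mathcal V$, with continuous tangent planes $E(x)$. Let $d$ be the distance along leaves, infinite between different leaves.

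1. The map $S$ permutes the leaves, and $d(S^{-n}x,S^{-n}y)\le c_0\,d(x,y)$ for all $n\ge0$. The cocycle induced by $\mathrm dS$ on $V/E$ has negative top exponent.
2. The conditional measures of $\mu$ on plaques have densities whose logarithms are uniformly Lipschitz. For some $d_0$, all balls of small radius $r$ centered in $X$ have measure at least $r^{d_0}$.
3. For every continuous $f$ and $t>0$, the measure of $\{|\frac1n\sum_{j<n}f\circ S^j-\int f\,d\mu|>t\}$ decays exponentially in $n$.

This holds for limit cycles and invariant tori on which $S$ is smoothly conjugate to a minimal translation. It also holds for the Sinai–Ruelle–Bowen measure of a mixing hyperbolic attractor in a smooth finite-dimensional invariant manifold. There the leaves are the unstable manifolds, or the weak unstable manifolds for a flow [20, 21]. The assumption concerns only the true dynamics.

**Theorem 4 (Statistics beyond the predictability horizon).** *Suppose Assumption 2 holds and $\Delta<\frac12\log2$. There is $c>0$ such that, for all small $\beta$ and every $\Delta$-optimal model, there are $X$-valued functions $x_n$ of $U$ with the following properties.*

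*(a) With probability at least $1-\beta^c$,*
$$\|\widehat U_n-x_n\|_{\mathcal U}+|x_{n+1}-Sx_n|\le\beta^c\qquad\text{for all }n\le\beta^{-c}.$$

*(b) For each $n\le\beta^{-c}$, the law of $x_n$ is within $\beta^c$ of $\mu$ in total variation.*

*If $S|_X$ is uniquely ergodic, the inequality in (a) holds for all $n\ge0$ and every initial state in $X$.*

So for polynomially many steps the deterministic rollout stays near the attractor, nearly obeys the PDE, and has nearly the correct distribution. The constant $\frac12\log2$ cannot be increased, for any system.

**Proposition 5 (Sharpness).** *Let $\Delta>\frac12\log2$. There are an architecture with $\Sigma\equiv I$ and a constant $M$ with the following property. For all small $\beta$, some $\Delta$-optimal model satisfies*
$$\operatorname{dist}_{\mathcal U}(\widehat U_n,X)\ge1\qquad\text{for all }n\ge M\log(1/\beta)$$
*and every initial state in $X$.*

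## 4 Conclusion and Outlook

The KL term charges $\frac12\log(1+e^{2\lambda})$ for each Lyapunov exponent of the latent dynamics. The charge for the physical exponents is unavoidable, and the remaining loss limits the spurious ones. This is consistent with the ablations in [1]. The stability proofs use the KL term, the encoder noise and reconstruction, and they never use sampled transition noise.

**Limitations.** The results concern population losses, stationary data, compact regular architectures and small $\beta$. The experiments in [1] use transient data and a diagonal approximation of the KL term, so the theorems do not certify those trained networks. Our matching construction uses a full state-dependent encoder covariance. Assumption 2 is not known for turbulent Navier–Stokes flow, although Theorems 1–3 apply there.

**Future directions.** It remains to treat finite samples, to compute the optimum for diagonal encoder covariances, and to extend Theorem 4 to nonuniformly hyperbolic attractors.

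## References

1. J. Liao, J. Guilleminot, V. Tarokh. Stable by construction: variational latent Markov operators for long-horizon PDE prediction. arXiv:2609.16621, 2026.
2. W. D. Dechert, R. Gençay. The topological invariance of Lyapunov exponents in embedded dynamics. *Physica D* 90, 1996.
3. Z. Lu, B. R. Hunt, E. Ott. Attractor reconstruction by machine learning. *Chaos* 28, 2018.
4. T. Berry, S. Das. Learning theory for dynamical systems. arXiv:2208.05349, 2022.
5. T. Berry, S. Das. Limits of learning dynamical systems. arXiv:2409.13493, 2024.
6. P. Ashwin, J. Buescu, I. Stewart. From attractor to chaotic saddle: a tale of transverse instability. *Nonlinearity* 9, 1996.
7. C. M. Bishop. Training with noise is equivalent to Tikhonov regularization. *Neural Computation* 7, 1995.
8. A. Wikner et al. Stabilizing machine learning prediction of dynamics: novel noise-inspired regularization tested with reservoir computing. *Neural Networks* 170, 2024.
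9. A. Pervez, F. Locatello. Controlling transient amplification improves long-horizon rollouts. arXiv:2605.08856, 2026.
10. J. Tauberschmidt et al. Walking the score manifold: continuous-time generative dynamics on learned data manifolds. arXiv:2609.17901, 2026.
11. J. Park, N. Yang, N. Chandramoorthy. When are dynamical systems learned from time series data statistically accurate? *NeurIPS*, 2024.
12. A. Kumar, B. Poole. On implicit regularization in β-VAEs. *ICML*, 2020.
13. S. Tatikonda, A. Sahai, S. Mitter. Stochastic linear control over a communication channel. *IEEE Trans. Automat. Control* 49, 2004.
14. J. Bochi, A. Navas. A geometric path from zero Lyapunov exponents to rotation cocycles. *Ergodic Theory Dynam. Systems* 35, 2015.
15. J. Bochi. Ergodic optimization of Birkhoff averages and Lyapunov exponents. *Proc. ICM*, 2018.
16. C. Kawan. A convex optimization approach to the Lyapunov exponents. arXiv:2307.05400, 2023.
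17. M. Anikushin. Variational description of uniform Lyapunov exponents via adapted metrics on exterior products. arXiv:2304.05713, 2023.
18. J. Nash. $C^1$ isometric imbeddings. *Ann. of Math.* 60, 1954.
19. P. Constantin, C. Foias. *Navier–Stokes Equations*. University of Chicago Press, 1988.
20. R. Bowen, D. Ruelle. The ergodic theory of Axiom A flows. *Invent. Math.* 29, 1975.
21. L.-S. Young. Large deviations in dynamical systems. *Trans. Amer. Math. Soc.* 318, 1990.
22. H. Furstenberg, Y. Kifer. Random matrix products and measures on projective spaces. *Israel J. Math.* 46, 1983.
23. P. Shields. *The Theory of Bernoulli Shifts*. University of Chicago Press, 1973.

## A Proofs and Auxiliary Results

We identify quotient spaces with orthogonal complements. Since $C(X;\mathcal V)$ is separable, countably many functions $g_1,g_2,\dots$ suffice in the definition of $V(u)$, simultaneously for all $u$. Hence $V$ and $W$ are measurable families of subspaces.

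### A.1 The Small-Noise Limit

For operator fields $A,C,G$ on $X$, with $C,G$ positive, define
$$\mathcal F(A,C,G)=\tfrac12\,\mathbb E\Bigl[\operatorname{Tr}\bigl(G'(C'+ACA^*)-I\bigr)-\log\det(G'C')\Bigr].$$
Here a prime means evaluation at $SU$, and unprimed fields are evaluated at $U$. Apply $\operatorname{Tr}(R-I)\ge\log\det R$ to $R=G'^{1/2}(C'+ACA^*)G'^{1/2}$. This gives
$$\mathcal F(A,C,G)\ge\mathbb E\,\Phi\bigl(C'^{-1/2}AC^{1/2}\bigr),\quad\text{with equality if }G'=(C'+ACA^*)^{-1}.\tag{2}$$

For a tuple $\theta$, set
$$\mathcal K(\theta)=\mathcal F(A,C,G)\ \text{ with }\ G(Su)=\Sigma(m(u))^{-1},\qquad b=T\circ m-m\circ S.$$
The function $\mathcal K$ is continuous on any architecture.

**Lemma 6 (Small loss forces small noise).** *Fix an architecture and $M<\infty$. If $\beta$ is small and $\mathcal L_\beta\le M\beta$, then*
$$\sigma+\|b\|_{L^2(\mu)}+\|D\circ m-\mathrm{id}\|_{L^2(\mu)}\lesssim\sqrt\beta,\qquad \mathcal K(\theta)\le M+O(\sqrt\beta).$$
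*Conversely, every exact $\theta$ satisfies $\mathcal L_\beta=\beta\mathcal K(\theta)+O(\sigma^2+\beta\sigma)$.*

*Proof.* Write $Z=m(U)+\sigma\Xi$. Suppose that $\sigma\lesssim\sqrt\beta$ fails. Then there is a sequence of models with $\beta\to0$ and $\sigma^2/\beta\to\infty$, along which $\theta$ and $\sigma$ converge.

If $\lim\sigma>0$, the limit model has $D(Z)=U$ almost surely. The encoder has full support and $D$ is continuous, so $D\equiv u$ for almost every $u$. This is impossible because $\mu$ is non-atomic.

So $\sigma\to0$, and the limit has $D\circ m=\mathrm{id}$ on $X$. Bounding the reconstruction error below by its conditional variance gives
$$\mathbb E\|D(Z)-U\|^2_{\mathcal U}\ge\sigma^2\bigl(\mathbb E\|\mathrm dD(m(U))\Xi\|^2_{\mathcal U}-O(\sigma)\bigr).$$
Hence $\mathrm dD=0$ on $m(X)$ in the limit. For nearby $u,v\in X$ it follows that
$$|Su-Sv|\lesssim\|u-v\|_{\mathcal U}=\|D(m(u))-D(m(v))\|_{\mathcal U}\lesssim|u-v|^2.$$
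Cover $X$ by finitely many sets of small diameter. Their images under $S^n$ still cover $X$, and their diameters tend to zero. So $X$ is finite, a contradiction. This proves $\sigma\lesssim\sqrt\beta$. The bound on $D\circ m-\mathrm{id}$ follows because $D$ is Lipschitz.

The formula for the KL divergence of equivalent Gaussian measures gives
$$\mathcal L_{\rm KL}=\tfrac12\mathbb E\Bigl[\operatorname{Tr}(\Sigma(Z)^{-1}C'-I)-\log\det(\Sigma(Z)^{-1}C')+\sigma^{-2}\bigl|\Sigma(Z)^{-1/2}(T(Z)-m(SU))\bigr|^2\Bigr].$$
Substitute
$$T(Z)-m(SU)=b(U)+\sigma\,\mathrm dT(m(U))\Xi+O(\sigma^2\|\Xi\|_{\mathcal Z}^2),\qquad \Sigma(Z)=\Sigma(m(U))+O(\sigma\|\Xi\|_{\mathcal Z}).$$
The noise $\Xi$ is conditionally centered and has uniformly bounded moments. Therefore
$$\mathcal L_{\rm KL}=\mathcal K(\theta)+\frac1{2\sigma^2}\mathbb E\bigl|\Sigma(m(U))^{-1/2}b(U)\bigr|^2+O\bigl(\sigma+\sigma^{-1}\mathbb E|b|^2\bigr).\tag{3}$$
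For small $\sigma$, the term $\sigma^{-1}\mathbb E|b|^2$ is absorbed by the middle term. Since $\mathcal K\ge0$, the remaining bounds follow.

For exact $\theta$ we have $b=0$, and both squared-error losses are $O(\sigma^2)$. So (3) also gives the converse. ∎

In particular, all limit points of $\Delta$-optimal models lie in the compact set
$$\Theta_\Delta=\{\theta\text{ exact}:\ \mathcal K(\theta)\le\mathcal K_\star+\Delta\}.$$

### A.2 The Spectral Lower Bound

**Lemma 7 (Majorization).** *Let $B$ be a cocycle, and let $\ell_1\ge\ell_2\ge\cdots$ satisfy $\ell_i\le\lambda_i(B)$. Then*
$$\mathbb E\,\Phi(B)\ge\sum_i\varphi(\ell_i)+\mathbb E\sum_i\bigl(\varphi'(\log s_i(B))-\varphi'(\ell_i)\bigr)^2.$$

*Proof.* Since $0\le\varphi''\le\frac12$,
$$\varphi(t)\ge\varphi(\ell)+\varphi'(\ell)(t-\ell)+(\varphi'(t)-\varphi'(\ell))^2.$$
For $\ell=-\infty$ this holds without the linear term. Take $t=\log s_i(B)$ and $\ell=\ell_i$, take expectations, and sum over $i\le k$.

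The weights $\varphi'(\ell_i)$ are nonnegative and nonincreasing. By (1), the partial sums of $\mathbb E\log s_i(B)-\ell_i$ over indices with finite $\ell_i$ are nonnegative. Summation by parts shows that the linear terms have a nonnegative sum. Let $k\to\infty$. ∎

**Lemma 8 (Physical and spurious costs add).** *If $\theta$ is exact, then $A$ preserves $W$, the exponents of $A|_W$ are the $\lambda_i$, and*
$$\mathcal K(\theta)\ge\mathbb E\,\Phi(\widetilde A)\ge\mathcal K_\star+\sum_j\varphi(\lambda_j^\perp).$$

*Proof.* Every scalar component of $b$ and of $D\circ m-\mathrm{id}$ vanishes on $X$. So on $V(u)$,
$$A(u)J(u)=J(Su)\,\mathrm dS(u),\qquad \mathrm dD(m(u))J(u)=\mathrm{id}.$$
The first identity shows that $A$ preserves $W$.

Put $L(u)=\mathrm dS(u)\,\mathrm dD(m(u))$. This operator is uniformly bounded from $\mathcal H$ to $\mathcal V$ and maps $W(u)$ into $V(Su)$. We have
$$A^{(n+1)}|_W=J\,\mathrm dS^{n}\,L|_W,\qquad \mathrm dS^{n+1}|_V=L\,A^{(n)}J|_V,\tag{4}$$
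with each factor evaluated at the appropriate point of the orbit. Comparing singular values shows that the two cocycles have the same exponents.

The first inequality of the lemma is (2). With respect to $C^{-1/2}W$ and its orthogonal complement,
$$\widetilde A=\begin{pmatrix}A_1&A_{12}\\0&A_2\end{pmatrix}.$$
The Schur complement of $I+A_1^*A_1$ in $I+\widetilde A^*\widetilde A$ is
$$I+A_2^*A_2+A_{12}^*(I+A_1A_1^*)^{-1}A_{12}\succeq I+A_2^*A_2.$$
Hence $\Phi(\widetilde A)\ge\Phi(A_1)+\Phi(A_2)$. Because $C^{\pm1}$ are uniformly bounded, $A_1$ and $A_2$ have exponents $\lambda_i$ and $\lambda_j^\perp$. Apply Lemma 7 to each block. ∎

*Proof of Theorem 2.* The limit point lies in $\Theta_\Delta$, so Lemma 8 gives (a). Restricting to a subspace cannot increase singular values, so $\lambda_i\le\lambda_i(\widetilde A)$. Lemma 7 with $B=\widetilde A$ and $\ell_i=\lambda_i$ gives (b). ∎

### A.3 Attaining the Optimum

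Fix an orthonormal basis of $\mathcal V$ that is also orthogonal in $\mathcal U$. Let $P_N$ project onto its first $N$ vectors. Call a positive invertible operator $C$ *elementary* if $C=P_NCP_N+I-P_N$ for some $N$.

**Lemma 9 (Adapted covariances).** *Let $A$ be a cocycle on $\mathcal V$ and $\epsilon>0$. There is a measurable field $C$, taking finitely many elementary values, such that*
$$\mathbb E\,\Phi\bigl(C(SU)^{-1/2}A(U)C(U)^{1/2}\bigr)\le\sum_i\varphi(\lambda_i(A))+\epsilon.$$

*Proof. Step I: A finite product.* Let $A_1,\dots,A_n$ be trace class, and write $t_i=s_i(A_n\cdots A_1)$. Given $\delta>0$, we construct bounded, boundedly invertible positive operators $C_j$, with $C_0=C_n=I$, such that
$$\Phi\bigl(C_j^{-1/2}A_jC_{j-1}^{1/2}\bigr)\le\sum_i\varphi\bigl(\tfrac1n\log t_i\bigr)+\tfrac\delta2\|A_j\|_1.\tag{5}$$

Let $v_1,\dots,v_k$ be the right singular vectors of the product with $t_i\ge\delta^n$. Define
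$$H_j^+=\operatorname{span}\{A_j\cdots A_1v_i:\ i\le k\},\qquad H_j^-=\{v:\ A_n\cdots A_{j+1}v\perp H_n^+\}.$$
The operator $A_n\cdots A_{j+1}$ maps $H_j^+$ bijectively onto $H_n^+$. So $\mathcal V=H_j^+\oplus H_j^-$. These splittings are preserved by the $A_j$, and they are orthogonal for $j=0$ and $j=n$.

On $H_j^+$, declare the vectors $t_i^{-j/n}A_j\cdots A_1v_i$ orthonormal. For $j=0,n$ this is the original inner product. On this block every $A_j$ then has singular values $t_i^{1/n}$.

For the other block, let $B_j:H_{j-1}^-\to H_j^-$ be the restriction of $A_j$. Then $\|B_n\cdots B_1\|<\delta^n$. Put
$$M_0=M_n=I,\qquad M_{j-1}=\delta^{-2}B_j^*M_jB_j+\eta I\quad(2\le j\le n).$$
We have $B_j^*M_jB_j\preceq\delta^2M_{j-1}$. For $j\ge2$ this holds by definition. For $j=1$ it follows from the bound on the product when $\eta>0$ is small.

Give $H_j^-$ the inner product $\langle M_j^{1/2}\cdot,\cdot\rangle$. The squared Hilbert–Schmidt norm of $B_j$ becomes
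$$\bigl\|M_j^{1/4}B_jM_{j-1}^{-1/4}\bigr\|_2^2=\operatorname{Tr}\bigl(B_j^*\,M_j^{1/2}B_jM_{j-1}^{-1/2}\bigr)\le\delta\|A_j\|_1.$$
Declare $H_j^+\perp H_j^-$, and write the resulting inner product as $\langle C_j^{-1}\cdot,\cdot\rangle$. Since $\Phi\le\frac12\|\cdot\|_2^2$, we obtain (5).

The operators $P_NC_jP_N+I-P_N$ converge strongly to $C_j$, with uniform upper and lower bounds. So the operators on the left of (5) converge in Hilbert–Schmidt norm under this replacement. At an arbitrarily small cost, we may therefore take each $C_j$ elementary with rational entries.

*Step II: Assembly along orbits.* Let
$$\psi_n(u)=\sum_i\varphi\bigl(\tfrac1n\log s_i(A^{(n)}(u))\bigr).$$
By (1) and dominated convergence, $\psi_n$ is bounded and $\mathbb E\psi_n\to\sum_i\varphi(\lambda_i(A))$. Fix $n$ for which the difference is below $\epsilon$.

The strong Rokhlin lemma [23] provides a set $Y$, independent of any prescribed finite partition, such that $Y,SY,\dots,S^{n-1}Y$ are disjoint and have total measure above $1-\epsilon$. Partitioning by approximate values of $\psi_n$, we arrange that $n\int_Y\psi_n\,d\mu\le\mathbb E\psi_n+\epsilon$.

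Enumerate the rational elementary tuples with $C_0=C_n=I$. For $u\in Y$, choose the first tuple whose average cost along $A(u),\dots,A(S^{n-1}u)$ is below $\psi_n(u)+\epsilon$. One exists by Step I, and the choice is measurable. Discard orbit segments of total measure below $\epsilon$, so that only finitely many tuples occur.

Set $C(S^ju)=C_j$ on the remaining segments, and $C=I$ elsewhere. The conditions $C_0=C_n=I$ make the segments fit together. Outside them the integrand is $\Phi(A)$, which is bounded. The total excess is $O(\epsilon)$, and we rescale $\epsilon$. ∎

*Proof of Theorem 1.* The quantity $\beta^{-1}\inf\mathcal L_\beta$ is nondecreasing as $\beta\downarrow0$. By Lemma 6 its limit is the minimum of $\mathcal K$ over exact $\theta\in\Theta$, or $\infty$ if there are none. Lemma 8 gives $\operatorname{val}(\Theta)\ge\mathcal K_\star$.

A single regular tuple is an architecture. So it remains to construct an exact tuple with $\Sigma\equiv I$ and $\mathcal K\le\mathcal K_\star+O(\epsilon)$.

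*Step I: Removing normal directions.* Let $A_\star(u)=P_{V(Su)}\,\mathrm dS(u)$ on $\mathcal V$, where $P_{V(u)}$ is the orthogonal projection onto $V(u)$. Then $A_\star=\mathrm dS$ on $V$, and $A_\star^{(n)}=\mathrm dS^{n-1}A_\star$. So $A_\star$ has exponents $\lambda_i$. Lemma 9 and the equality case of (2) give fields $C,G$ with
$$\mathcal F(A_\star,C,G)\le\mathcal K_\star+\epsilon.$$

Let $g=(g_1,\dots,g_n)$. For a smooth operator field $Y(u):\mathbb R^n\to\mathcal V$, put $R(u)=u-Y(u)g(u)$. On $X$ we have $R=\mathrm{id}$ and $\mathrm dR=I-Y\,\mathrm dg$.

Let $Y$ approximate $\mathrm dg^*(\mathrm dg\,\mathrm dg^*+tI)^{-1}$ uniformly on $X$. Then let $t\to0$, and then $n\to\infty$. In this iterated limit, $\mathrm dR(u)\to P_{V(u)}$ strongly and boundedly. Thus $A_R(u)=\mathrm dR(Su)\,\mathrm dS(u)$ converges to $A_\star(u)$ boundedly in Hilbert–Schmidt norm. We may replace $A_\star$ by some $A_R$ at a cost of $\epsilon$.

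*Step II: Smoothing the covariances.* The field $G-I$ is bounded in trace norm. So we may truncate $G$ to elementary values and then approximate it by a finitely valued field.

Take a finite measurable partition on whose cells $C$ and $G$ have constant values $C_l,G_l$. Choose compact subsets of the cells with almost full total measure. Their images under $P_N$ are disjoint for large $N$. Hence there are smooth functions $\rho_l$ of $P_Nu$, with $\sum_l\rho_l^2=1$, such that $\rho_l=1$ on the $l$-th compact set. At a further cost of $\epsilon$, we may take
$$C=\sum_l\rho_l^2C_l,\qquad G=\sum_l\rho_l^2G_l,$$
where all $C_l,G_l$ are elementary for this same $N$.

*Step III: Realizing the metric.* Choose $\eta>0$ with $G_l\succ\eta^2I$ for all $l$. On the range of $P_N$, write $G_l-\eta^2I=\sum_ja_{lj}\otimes a_{lj}$. Define
$$m(u)=\Bigl(\eta P_Nu+(I-P_N)u,\ \ \omega^{-1}\rho_l(u)\bigl(\cos\omega\langle a_{lj},u\rangle,\ \sin\omega\langle a_{lj},u\rangle\bigr)_{l,j}\Bigr).$$
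This takes values in $\mathcal H=\mathcal V\times\mathbb R^p\subset\mathcal Z=\mathcal U\times\mathbb R^p$. The cross terms between sine and cosine cancel, so $J^*J=G+O(\omega^{-2})$ on $X$, with the error confined to the first $N$ coordinates. Fix $\omega$ so large that
$$\mathcal F(A_R,C,J^*J)\le\mathcal K_\star+4\epsilon.$$

Let $D_0$ be the linear map that inverts the first component of $m$, and let $J^\dagger=(J^*J)^{-1}J^*$. Set
$$D(z)=D_0z+J(D_0z)^\dagger\bigl(z-m(D_0z)\bigr),\qquad T=m\circ R\circ S\circ D,$$
$$C_{\rm lat}=JCJ^*+I-JJ^\dagger,\qquad\Sigma=I.$$
The nonlinear parts of $m$ and $D$ involve only finitely many coordinates, and $C_{\rm lat}-I$ has finite rank. Multiply $m,T,D$ by smooth cutoffs equal to one near $X$ or $m(X)$. The result is an exact tuple with the required regularity.

Differentiation gives $\mathrm dD(m(u))=J(u)^\dagger$. So the latent Jacobian is $J(Su)A_R(u)J(u)^\dagger$. Moreover,
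$$J^\dagger C_{\rm lat}J^{\dagger*}=C,\qquad \operatorname{Tr}(C_{\rm lat}-I)=\operatorname{Tr}(J^*JC-I),\qquad\det C_{\rm lat}=\det(J^*JC).$$
Substitution yields $\mathcal K=\mathcal F(A_R,C,J^*J)\le\mathcal K_\star+4\epsilon$. ∎

*Proof of Proposition 5.* Choose $a>1$ and an exact tuple $\theta$ with $\Sigma\equiv I$ such that
$$\mathcal K(\theta)+\tfrac12\log(1+a^2)<\mathcal K_\star+\Delta.$$
Let $\rho$ be smooth, nondecreasing, constant near $\pm\infty$, and equal to $ay$ on $[-1,1]$.

Add a scalar latent coordinate $y$. Give it encoder mean $0$ and encoder variance $\sigma^2/(1+a^2)$. Give it transition mean $\tau+\rho(y)$ and transition variance $\sigma^2$. Decode by $D(z)+\rho(y)w$ for a fixed $w\in\mathcal U$. The parameter $\tau\in[0,1]$ indexes an architecture.

Take $\sigma=\beta$ and $\tau=\beta^2$. The squared-error losses are $O(\beta^2)$. By (3),
$$\mathcal L_{\rm KL}=\mathcal K(\theta)+\tfrac12\log(1+a^2)+O(\beta).$$
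So the model is $\Delta$-optimal for small $\beta$.

Its rollout has $y_n\ge\min(1,\beta^2a^{n-1})$ for $n\ge1$. Thus $\rho(y_n)\ge1$ once $n\ge1+2\log(1/\beta)/\log a$. Since $D$ and $X$ are bounded, a sufficiently large $\|w\|_{\mathcal U}$ gives the claim. ∎

### A.4 Forecast Errors

The following facts are standard; see [22] for the triangular statement in finite dimensions. We include the short proof.

**Lemma 10 (Perturbed products).** *Let $B$ be a cocycle with $\lambda_1(B)<\chi$. There are $\eta,M>0$ and a bounded measurable $f$ with $\int f\,d\mu<\chi$ such that*
$$\|B_{n-1}\cdots B_0\|\le M\exp\sum_{j<n}f(S^ju)\qquad\text{whenever }\|B_j-B(S^ju)\|\le\eta\text{ for all }j<n.$$
*If $B$ is continuous, so is $f$. For almost every $u$, such operators satisfy*
$$\|B_{j-1}\cdots B_i\|\le e^{\chi(j-i)+o(n)}\qquad(0\le i\le j\le n),\tag{6}$$
*uniformly in $i,j$ and the perturbations. Finally, the top exponent of a block triangular cocycle is the maximum of those of its diagonal blocks.*

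*Proof.* Choose $q$ and $\eta_0>0$ such that $f=q^{-1}\log(\|B^{(q)}\|+\eta_0)$ has integral below $\chi$. For small $\eta$, any $q$ consecutive factors starting at time $j$ have product norm at most $e^{qf(S^ju)}$.

Split the product into blocks of length $q$, in each of the $q$ possible ways. Each splitting leaves at most $2q$ factors over. Averaging the logarithms of the resulting bounds gives the first assertion. Birkhoff's theorem then gives (6).

The off-diagonal block of an $n$-fold triangular product is a sum of $n$ terms. Each contains one bounded off-diagonal factor and a consecutive product from each diagonal block. Apply (6) to both. ∎

*Proof of Theorem 3.* By compactness it suffices to consider a sequence of models with $\beta\to0$ and $\theta\to\theta_0\in\Theta_\Delta$. By Lemmas 8 and 10, $\lambda_1(A_{\theta_0})<\chi$. Take $\eta$ from Lemma 10.

The latent error $e_n=z_n-m(S^nU)$ satisfies
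$$e_0=0,\qquad e_{n+1}=B_ne_n+b(S^nU),$$
where $B_n$ is the average of $\mathrm dT\,\iota$ over the segment from $m(S^nU)$ to $z_n$. There is $\eta'>0$ such that, far enough along the sequence, $|e_n|\le\eta'$ implies $\|B_n-A_{\theta_0}(S^nU)\|\le\eta$.

Let $N=\lceil\chi^{-1}\log(1/\beta)\rceil$. By Lemma 6, Chebyshev's inequality and a union bound, with probability tending to one,
$$|b(S^nU)|+\|D(m(S^nU))-S^nU\|_{\mathcal U}\le\beta^{1/2-\gamma/4}\qquad(n\le N).$$
Also with probability tending to one, the factor $e^{o(N)}$ in (6) is at most $\beta^{-\gamma/8}$.

On these events, induction gives $|e_n|\le\beta^{1/2-\gamma/2}e^{\chi n}$ for as long as the right side is at most $\eta'$. All such $n$ are at most $N$, and decoding gives the claimed bound for them. For larger $n$ the claimed bound exceeds $\eta'\beta^{-\gamma/2}$, so it holds because $D$ and $X$ are bounded. ∎

### A.5 Long-Horizon Statistics

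The proof is a bootstrap. Transverse contraction holds along typical orbit segments. As long as it holds, the rollout nearly preserves $\mu$, so the next segment is again typical with high probability.

*Proof of Theorem 4.* Since $\Theta_\Delta$ is compact, it suffices to treat $\Delta$-optimal models in a small neighborhood of one $\theta_0\in\Theta_\Delta$.

The plaques lie in $X$, so $E\subset V$. For $\theta_0$ we have $\mathrm dD\,J=\mathrm{id}$ on $E$. By compactness, $J$ is uniformly injective on $E$ throughout a neighborhood of $\theta_0$.

Let $\Pi(x)$ be the orthogonal projection of $\mathcal H$ onto $(J(x)E(x))^\perp$, and put
$$B(x)=\Pi(Sx)A(x)\Pi(x).$$
Both fields are continuous in $(\theta,x)$, and $\Pi$ is uniformly Lipschitz along leaves.

For $\theta_0$, the cocycle $B$ is block triangular, with diagonal blocks acting on $W/JE$ and $\mathcal H/W$. The first has negative top exponent by (4) and Assumption 2(1). The second has negative top exponent by Lemma 8, because $\Delta<\frac12\log2$. Hence
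$$\lambda_1(B_{\theta_0})<0.$$

Put $\varepsilon=\beta^{1/(d_0+3)}$. The functions $b$ and $D\circ m-\mathrm{id}$ are uniformly Lipschitz and have $L^2$ norm $O(\sqrt\beta)$. By the lower bound on the measure of balls, both are at most $\varepsilon$ on $X$ for small $\beta$. Taking difference quotients of $b$ along plaques at scale $\varepsilon^{1/2}$ gives
$$A(x)J(x)v=J(Sx)\,\mathrm dS(x)v+O(\varepsilon^{1/2}|v|)\qquad(v\in E(x)).\tag{7}$$

*Step I: Coordinates along a leaf.* Suppose $z\in\mathcal H$ is within a small distance $r$ of $m(\bar x)$. Minimize $|z-m(x)|$ over a leaf ball of fixed small radius around $\bar x$. The minimum is interior, and it gives a decomposition
$$z=m(x)+y,\qquad y=\Pi(x)y,\qquad d(x,\bar x)\lesssim r.$$
For two such decompositions with $d(x,x'),|y|,|y'|\lesssim r$,
$$(I-\Pi(x))(z'-z)=J(x)(x'-x)+O(r|x'-x|),\qquad |J(x)(x'-x)|\asymp|x'-x|.\tag{8}$$
Indeed, $x'-x$ lies within $O(|x'-x|^2)$ of $E(x)$, and $(I-\Pi(x))y'=(\Pi(x')-\Pi(x))y'$. In particular, the decomposition is locally unique and Borel measurable.

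Set $x_0=U$ and $y_0=0$. As long as $y_n$ is small, decompose $z_{n+1}=m(x_{n+1})+y_{n+1}$ near $\bar x=Sx_n$. We have
$$z_{n+1}=m(Sx_n)+A(x_n)y_n+O(\varepsilon+|y_n|^2).$$
It follows that
$$d(x_{n+1},Sx_n)\lesssim\varepsilon+|y_n|,\qquad y_{n+1}=B(x_n)y_n+O(\varepsilon+|y_n|^2).\tag{9}$$

*Step II: Contraction along typical segments.* Apply Lemma 10 to $B_{\theta_0}$ with $\chi=0$, and apply Assumption 2(3) to the resulting $f$. We obtain $\kappa\in(0,1)$ and $\eta,c_1>0$ with the following property. For each large $\ell$ there is a Borel set $Y_\ell$ with $\mu(Y_\ell)\le e^{-c_1\ell}$. If $x\notin Y_\ell$, any product of $\ell$ operators that are successively within $\eta$ of $B_{\theta_0}(S^jx)$ has norm at most $\kappa^\ell$.

Let $L\ge2$ bound both $\|B\|/\kappa$ and the Lipschitz constant of $S$ along leaves. Put
$$\Gamma=\varepsilon^{-1/10},\qquad \ell=\lfloor\log\Gamma/\log L\rfloor.$$
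Let $\Omega_n\subset X$ be the set of initial states for which $x_0,\dots,x_{n-1}$ are defined and avoid $Y_\ell$. We claim that on $\Omega_n$ the point $x_n$ is defined, and that for $0\le i\le j\le n$,
$$\|B(x_{j-1})\cdots B(x_i)\|\le\Gamma\kappa^{j-i},\qquad |y_j|\lesssim\Gamma\varepsilon.\tag{10}$$

Argue by induction on $n$. The bounds on the earlier $y_j$ and (9) give
$$d(x_{i+j},S^jx_i)\lesssim\Gamma^2\varepsilon\qquad(j\le\ell,\ i+j\le n).$$
By uniform continuity, for a small enough neighborhood of $\theta_0$ and small $\varepsilon$, every $\ell$ consecutive factors have product norm at most $\kappa^\ell$. The leftover factors cost at most an additional $L^\ell\le\Gamma$. This proves the product bound.

The forcing in (9) is $O(\varepsilon)$, because $|y_j|^2\le\varepsilon$. Summing it against the product bound proves the bound on $y_n$, with a constant independent of $n$.

In the uniquely ergodic case, Birkhoff averages of $f$ converge uniformly. Then $Y_\ell$ can be taken empty, and (9)–(10) prove the final assertion of the theorem.

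*Step III: Distortion along leaves.* Let $n\le\varepsilon^{-1/10}$, and put $r=\varepsilon^{1/2}$ and $s=\varepsilon^{1/3}$. Consider two initial states in $\Omega_n$ with $d(x_n,x_n')\le\varepsilon^{3/4}$. Telescoping with Assumption 2(1) and (9)–(10) gives
$$d(x_j,S^{j-n}x_n)\lesssim n\Gamma\varepsilon\le\varepsilon^{4/5},$$
and likewise for the primed orbit. Hence $d(x_j,x_j')\le r$ for all $j\le n$.

Write $v_j=x_j'-x_j$ and $w_j=\Pi(x_j)(z_j'-z_j)$. We prove by induction that $|w_j|\le s|v_j|$ for $j\le n$. Initially $w_0=O(r|v_0|)$.

Suppose the bound holds through time $j<n$. Taylor expansion of $T$, together with (7) and (8), gives
$$z_{j+1}'-z_{j+1}=J(Sx_j)\,\mathrm dS(x_j)v_j+A(x_j)w_j+O(r|v_j|).$$
Apply $\Pi(x_{j+1})=\Pi(Sx_j)+O(r)$ and its complementary projection. Use (8) at time $j+1$ and the uniform injectivity of $J$ on $E$. The result is
$$w_{j+1}=B(x_j)w_j+O(r|v_j|),\qquad v_{j+1}=\mathrm dS(x_j)v_j+O(s|v_j|).\tag{11}$$
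The same relations hold at all earlier times.

Assumption 2(1) implies $|\mathrm dS^qv|\ge|v|/c_0$ for all $q\ge0$ and $v\in E$. Fix $q$ with $2c_0\le\kappa^{-q/2}$. For small $\varepsilon$, (11) shows that $|v_i|$ decreases by at most a factor $2c_0$ over any $q$ or fewer steps. Therefore
$$|v_i|\lesssim\kappa^{-(j+1-i)/2}|v_{j+1}|\qquad(i\le j).\tag{12}$$
Now sum the first recursion in (11), using (10) and (12):
$$|w_{j+1}|\lesssim\Gamma r\sum_{i\le j}\kappa^{j-i}|v_i|\lesssim\varepsilon^{2/5}|v_{j+1}|.$$
This is at most $s|v_{j+1}|$ for small $\varepsilon$, which closes the induction.

Two consequences follow. By (12), the map $U\mapsto x_n$ is injective on $\Omega_n$. By (11) and (12),
$$|Sx_{n-1}'-Sx_{n-1}|\le(1+O(s))\,|x_n'-x_n|\qquad\text{whenever }d(x_n,x_n')\le\varepsilon^{3/4}.\tag{13}$$

*Step IV: Approximate preservation of the measure.* For initial states in $\Omega_n$, the correspondence $h:Sx_{n-1}\mapsto x_n$ is a well-defined Borel injection. It moves points along leaves by $O(\Gamma\varepsilon)$.

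Partition the domain of $h$ into finitely many pieces, each lying well inside one product box. On each piece, $h$ preserves the plaques of that box. By (13), its inverse increases $k$-dimensional Hausdorff measure on a plaque by at most a factor $1+O(s)$. By Assumption 2(2), the conditional densities at $x$ and $h(x)$ differ by a factor $1+O(s)$.

Integrate over plaques and add the pieces, whose images are disjoint. Since $S$ preserves $\mu$, every Borel set $F\subset\Omega_n$ satisfies
$$\mu(x_{n-1}(F))\le(1+O(s))\,\mu(x_n(F)).$$
Iterate this, using $ns\le\varepsilon^{7/30}$. For every Borel set $Y\subset X$ and $n\le\varepsilon^{-1/10}$, we obtain
$$\mathbb P(U\in\Omega_n,\ x_n\in Y)\le(1+\varepsilon^{1/5})\,\mu(Y).\tag{14}$$

Take $Y=Y_\ell$. Then
$$\mu(\Omega_n\setminus\Omega_{n+1})\le2e^{-c_1\ell}\le\varepsilon^{c_2}$$
for some $c_2\in(0,\frac15)$. So $\mu(\Omega_n)\ge1-\varepsilon^{c_2/2}$ for all $n\le\varepsilon^{-c_2/2}$.

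On $\Omega_n$, (9) and (10) give
$$\|\widehat U_j-x_j\|_{\mathcal U}+|x_{j+1}-Sx_j|\lesssim\varepsilon^{9/10}\qquad(j<n).$$
Outside $\Omega_n$, redefine $x_n$ to be a fixed point of the set $X$. By (14), the law of $x_n$ is within $\varepsilon^{1/5}+\varepsilon^{c_2/2}$ of $\mu$ in total variation. Since $\varepsilon$ is a fixed power of $\beta$, both assertions hold for a sufficiently small $c>0$. ∎
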